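# Pointwise minimax smoothing at a jump: a logarithmic zone of inconsistency and an exact second-order risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

Near a jump, the local linear M-smoother of Rue, Chu, Godtliebsen and Marron is designed to return the level closest to the observation. This is the wrong level with a fixed probability $q$. We determine how far this can be improved for $n$ equally spaced observations, one jump of fixed height, bounded slope and curvature, and smooth symmetric unimodal noise satisfying mild regularity conditions. The risk is the largest probability, over signals and design points, of an error exceeding a fixed tolerance smaller than half the jump.

The minimax risk is $q+(C_*+o(1))n^{-2/3}$, with $C_*$ explicit. Every estimator with risk at most $q+\alpha$, where $1/n\le\alpha\to0$, must imitate the closest-level rule at about $J^{-1}\log(1/\alpha)$ design points on each side of a step. Here $J$ is a Kullback–Leibler divergence. A one-step local linear M-smoother attains both bounds without knowing the noise density or the jump height.

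*Key words*: change point, edge preservation, local linear fit, M-estimation, second-order minimaxity.

## 1 Introduction

Edges carry much of the information in a curve or an image, and they are where a smoother makes its largest errors. A point assigned to the wrong side of an edge is off by the whole height of the jump.

One approach is to locate the jump and then smooth on each side. The location can be estimated with error $O_p(1/n)$; see Korostelev (1987), Loader (1996) and Gijbels et al. (1999). Another is to choose the window adaptively, as in Spokoiny (1998).

A third approach is the M-smoother of Chu et al. (1998), extended to local linear fits by Rue et al. (1997). At $x_i$ it selects the local minimizer of a redescending score that is closest to $Y_i$. For a jump of size $d$, Theorem 3.1 of Rue et al. gives asymptotic bias $\pm qd$ and variance $q(1-q)d^2$ throughout one bandwidth on either side, where $q=\mathrm P(\epsilon<-|d|/2)$. These are the bias and variance of the rule that knows both levels and reports the one closest to $Y_i$. Hillebrand and Müller (2007) obtain consistency at edges for a local constant M-smoother, but under conditions of bounded noise and large jumps, where $q=0$.

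Since the jump can be located so accurately, this inconsistency looks like a removable defect. We show that it cannot be removed without raising the worst-case error probability. In the single-jump model and under the assumptions below, our contributions are as follows.

1. An estimator whose worst-case error probability is at most $q+\alpha$, with $1/n\le\alpha\to0$, must follow the closest-level rule on a zone of about $J^{-1}\log(1/\alpha)$ points on each side of a step. In particular, estimators that smooth on each side of an $O_p(1/n)$ location estimate are not minimax, even to first order.
2. The smallest possible excess over $q$ is $(C_*+o(1))n^{-2/3}$. The corresponding bandwidth has order $n^{-1/3}$, rather than the usual $n^{-1/5}$.
3. One estimator attains this constant and also the shortest possible zone, about $2\log n/(3J)$ points. It matches the Gaussian profile of the lower bound at the end of the zone.

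We have not found these results in the literature, but several of the tools are classical. The first-order bound $q$ is the two-point testing bound. The study of what a nearly minimax rule can gain elsewhere goes back to Hodges and Lehmann (1952); see also Brown and Low (1996). Our change of measure is the one used for detection delays by Lai (1998). The second-order bound uses a chi-square bias–variance inequality, as in Derumigny and Schmidt-Hieber (2023), and is related to Low (1995). The kernel comes from optimal recovery (Donoho, 1994; Zhao, 1997), and the estimated score follows Stone (1975). Our proofs do not rely on the theorem of Rue et al.

Section 2 describes the model and the estimator. Section 3 contains the theorems and their proofs. Section 4 evaluates the constants for Gaussian noise, and Section 5 discusses the scope of the results.

## 2 Description of the model and the estimator

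We observe
$$Y_j=m(x_j)+\epsilon_j,\qquad x_j=j/n,\qquad m(x)=\mu(x)+d\,\mathbf 1(x>t),$$
for $j=1,\dots,n$. The errors are iid with density $f$ and distribution function $F$.

Fix $D,M,M_1>0$ and $0<\delta<1/2$. Let $\mathcal M$ consist of the signals with $|d|=D$, $t\in[\delta,1-\delta]$, $|\mu'|\le M_1$, and $\mu'$ Lipschitz with constant $M$. Let $\mathcal M_0\subset\mathcal M$ be the *steps*, for which $\mu$ is constant. Put $\tau=\lfloor nt\rfloor$. The number of design points separating $x_i$ from the jump is
$$k_i=\tau-i\quad(i\le\tau),\qquad k_i=i-\tau-1\quad(i>\tau).$$

Fix a tolerance $0<w<D/2$ and put $q=F(-D/2)$. For an estimator $\hat m$, define
$$\mathcal E_i=\{|\hat m(x_i)-m(x_i)|>w\},\qquad \eta(\hat m)=\sup_{m\in\mathcal M}\max_i \mathrm P_m(\mathcal E_i)-q .$$
Define $\eta_0(\hat m)$ in the same way with $\mathcal M_0$ in place of $\mathcal M$.

We use the following result of Zhao (1997), restated in Lemma 2 of Gao (2018). Among functions on $\mathbb R$ with value 1 at the origin and a 1-Lipschitz derivative, the integral of the square has a unique minimizer $\varphi$. It is even and compactly supported, and
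$$V=\int\varphi^2\approx1.528 .$$
Our kernel is $K=4\varphi/(5V)$.

The estimator $\hat m_{\lambda,\alpha}$ has two parameters, $\lambda>0$ and $\alpha\in(0,1)$. Set
$$h=\lambda n^{-1/3},\quad \ell=\log(1/\alpha),\quad N=\lfloor n^{4/5}\rfloor,\quad r=\lfloor n^{1/4}\rfloor,\quad \omega=(\log n)^{-10}.$$
Its value at $x_i$ is computed in five steps.

**Step 1 (rough location).** Let $\hat\tau$ maximize $|\sum_{l=1}^r(Y_{j+l}-Y_{j+1-l})|$ over $r\le j\le n-r$. If $|i-\hat\tau|>r$, take $N$ consecutive indices that include $i$ and avoid $[\hat\tau-r,\hat\tau+r]$, and return the value at $x_i$ of the least squares line through these data. Otherwise continue.

**Step 2 (noise density).** Fit a least squares line to the first $N$ observations. Let $\hat\epsilon_j$, $N<j\le3N$, be the residuals from that line. Let $\hat f$ be $\omega$ plus the Gaussian kernel density estimate, with bandwidth $\omega^2$, of the $2N$ values $\pm\hat\epsilon_j$, $N<j\le2N$. Put
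$$\hat\psi=-\hat f'/\hat f,\qquad \hat I=N^{-1}\sum_{2N<j\le3N}\hat\psi'(\hat\epsilon_j).$$

**Step 3 (two levels).** Using the data with $n^{3/4}<|j-i|\le N$, fit by least squares
$$\tilde m_j=\tilde\theta+\tilde b(x_j-x_i)+\tfrac12\tilde d\,\mathrm{sgn}(j-i).$$
The left and right levels are $\tilde a_-=\tilde\theta-\tilde d/2$ and $\tilde a_+=\tilde\theta+\tilde d/2$.

**Step 4 (M-step for the midpoint).** With $W_j=(nh)^{-1}K\{(x_j-x_i)/h\}\mathbf 1(|j-i|>2r)$, put
$$\hat\theta=\tilde\theta+\hat I^{-1}\sum_jW_j\hat\psi(Y_j-\tilde m_j).$$

**Step 5 (choice of level).** Compute
$$T_\pm=\max_{0\le k\le\log^2n}\ \sum_{l=1}^k\log\frac{\hat f(Y_{i\pm l}-\tilde a_\mp)}{\hat f(Y_{i\pm l}-\tilde a_\pm)} .$$
If $T_+>\ell$, return $\tilde a_-$. Otherwise, if $T_->\ell$, return $\tilde a_+$. In the remaining case make the *default choice*, which is $\tilde a_+$ if $(Y_i-\hat\theta)\tilde d>0$ and $\tilde a_-$ if not.

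Whenever a step is undefined, return $Y_i$. The default choice is the closest-level rule with a refined midpoint. The neighbours of $x_i$ may veto it, but only with a likelihood ratio above $1/\alpha$.

## 3 Theoretical results

The noise is assumed to satisfy the following conditions, which hold for the Gaussian and logistic laws.

**A1** The density $f$ is positive, symmetric and strictly decreasing on $[0,\infty)$, and has finite moments of all orders.

**A2** The score $\psi=-f'/f$ has a bounded continuous derivative.

**A3** $\psi(D/2)>0$ and $\liminf_{u\to\infty}u\psi(u)>0$.

Let $J$ and $v^2$ be the mean and variance of $\log\{f(\epsilon)/f(\epsilon-D)\}$, and let $\Lambda_k$ denote a sum of $k$ independent copies of this variable. With $\Phi$ the standard normal distribution function, put
$$A=f(D/2),\qquad B=-f'(D/2),\qquad I=\mathrm E\psi(\epsilon)^2,\qquad \pi(k)=\Phi\Big(\frac{\ell-Jk}{v\sqrt{\ell/J}}\Big),$$
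$$\Gamma_0(\lambda)=\frac{8B}{25IV\lambda},\qquad \Gamma(\lambda)=\Gamma_0(\lambda)+\frac{AM\lambda^2}{5}.$$
The minimizer and the minimum of $\Gamma$ are
$$\lambda_*=\Big(\frac{4B}{5AMIV}\Big)^{1/3},\qquad C_*=\frac35(AM)^{1/3}\Big(\frac{4B}{5IV}\Big)^{2/3}. \tag{1}$$
Constants $C$ do not depend on $n$, $i$, the signal or the estimator. In the lower bounds, the estimator may know $f$ and all the constants defining $\mathcal M$.

We record some consequences of the assumptions. With $C_0=\sup|\psi'|$,
$$|\log f(u-s)-\log f(u)-s\psi(u)|\le C_0s^2/2. \tag{2}$$
Integrating the resulting lower bound for $f(u-s)$ gives $\mathrm Ee^{s\psi(\epsilon)}\le e^{C_0s^2/2}$. Hence $\psi(\epsilon)$ and $\Lambda_1$ are sub-Gaussian. Taking $s=\psi(u)/C_0$ in (2) gives $\psi(u)^2\le2C_0\log\{f(0)/f(u)\}$. It follows that $f'$ and $f''=(\psi^2-\psi')f$ are bounded and integrable.

Finally, if $\ell\to\infty$ and $u=\ell+o(\sqrt\ell)$, then
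$$\sup_{k\ge0}|\mathrm P(\Lambda_k\le u)-\pi(k)|\to0. \tag{3}$$
This follows from the central limit theorem along sequences with $|Jk-\ell|=O(\sqrt\ell)$, and from Chebyshev's inequality when $|Jk-\ell|/\sqrt\ell\to\infty$.

### 3.1 The zone of inconsistency

**Theorem 3.1.** Assume **A1–A3**. For all large $n$, every estimator has $\eta_0\ge0$. Suppose that $\eta_0(\hat m)\le\alpha$, where $1/n\le\alpha\to0$, and let the data come from the step from $-D/2$ to $D/2$ at $t=1/2$. Then:

(a) Uniformly in $i$, $\ \mathrm P(\mathcal E_i)\ge q\,\pi(k_i)-o(1)$.

(b) For each fixed $c\in(0,1)$, with probability tending to one,
$$|\hat m(x_i)-\tfrac12D\,\mathrm{sgn}\,Y_i|\le w\quad\text{for all } i \text{ with } k_i\le c\ell/J .$$

**Remark.** By (b), the estimate follows the closest-level rule simultaneously over the zone. Its errors there are those of independent trials with probability $q$, so it switches repeatedly between the two levels.

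Inequality (7) below also shows that if $\limsup_n\mathrm P(\mathcal E_{\tau-k})<q$ for a single fixed $k$, then $\liminf_n\eta_0>0$. This applies to any estimator that smooths consistently on each side of an $O_p(1/n)$ location estimate.

**Proof.** Write $f_0(y)=f(y+D/2)$, $f_1(y)=f(y-D/2)$ and $\bar f=(f_0+f_1)/2$. By **A1**, $f_1(y)>f_0(y)$ exactly when $y>0$, and $\int\min(f_0,f_1)=2q$. For a Borel set $U$, put
$$S(U)=\frac12\int_U|f_1-f_0|,\qquad p(U)=\max\Big\{\int_{U\cap(0,\infty)}\bar f,\ \int_{U\cap(-\infty,0)}\bar f\Big\}.$$
We first show that for every $\xi>0$, uniformly in $U$,
$$p^2\le CS,\qquad p\le(1+\xi)A(2S/B)^{1/2}+C_\xi S. \tag{4}$$

The function
$$\gamma(y)=\frac{|f_1(y)-f_0(y)|}{f_1(y)+f_0(y)}=\tanh\Big|\frac12\int_{y-D/2}^{y+D/2}\psi\Big|$$
is even, continuous, and positive for $y\ne0$. It satisfies $\gamma(y)\sim(B/A)|y|$ at zero. By **A3**, $|y|\gamma(y)$ is bounded away from zero for large $|y|$. Since $\bar f(0)=A$ and $\bar f$ has a finite variance,
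$$H(s):=\int_{y>0,\ \gamma(y)\le s}\bar f(y)\,dy\sim A^2s/B\qquad(s\to0).$$
Using the half-line that attains $p(U)$, we get
$$S=\int_U\gamma\bar f\ \ge\ \int_0^1\{p-H(s)\}_+\,ds .$$
The right side is nondecreasing in $p$ and is asymptotic to $Bp^2/(2A^2)$ as $p\to0$. This gives (4) for small $p$. For the remaining $p$, the quantity $S$ is bounded below and (4) is immediate.

Now fix $i=\tau-k$ with $0\le k\le\sqrt n$. Points to the right of the jump are treated symmetrically. Let $Z=(Y_j)_{j\ne i}$, and consider the two steps from $-D/2$ to $D/2$ with $t=x_i$ and $t=x_{i-1}$. For large $n$ both lie in $\mathcal M_0$. They give $Z$ the same law $Q$, and they give $Y_i$ the densities $f_0$ and $f_1$ respectively.

Let $G_i=\{|\hat m(x_i)-\frac12D\,\mathrm{sgn}\,Y_i|>w\}$, and let $U_Z$ be the set of values of $Y_i$ for which $G_i$ occurs, given $Z$. Since $2w<D$, the estimate always misses at least one of the two levels. On $G_i$ it misses the more likely one. Averaging the two error probabilities gives
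$$q+\eta_0\ge\frac12\mathrm E_Q\Big[\int_{U_Z^c}\min(f_0,f_1)+\int_{U_Z}\max(f_0,f_1)\Big]=q+\mathrm E_QS(U_Z). \tag{5}$$
Thus $\eta_0\ge0$, and (4) gives $\mathrm E_Q\,p(U_Z)^2\le C\eta_0$.

Under the true step, $Y_i$ has density $f_0\le2\bar f$ and is independent of $Z$. The log density of the law of $Z$ with respect to $Q$ is $\sum_{j=i+1}^\tau\log(f_0/f_1)(Y_j)$. Under the true step this sum is a copy of $\Lambda_k$, and we denote it so. By the Cauchy–Schwarz inequality and a change of measure, for every $u$,
$$\mathrm P(G_i,\Lambda_k\le u)\le4\,\mathrm E[p(U_Z)\mathbf 1(\Lambda_k\le u)]\le4\{e^u\mathrm E_Q\,p(U_Z)^2\}^{1/2}\le C(e^u\eta_0)^{1/2}. \tag{6}$$
If $Y_i>0$ and $G_i$ fails, then $\mathcal E_i$ occurs. Therefore
$$\mathrm P(\mathcal E_i)\ge q\,\mathrm P(\Lambda_k\le u)-C(e^u\eta_0)^{1/2}. \tag{7}$$
Take $u=\ell-\ell^{1/4}$ and apply (3). This proves (a) for $k_i\le\sqrt n$. For larger $k_i$ it holds because $\pi(k_i)=o(1)$.

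For (b), take $u=(1+c)\ell/2$. Since the increments are sub-Gaussian, there is $c'>0$ such that $\mathrm P(\Lambda_k>u)\le e^{-c'\ell}$ for all $k\le c\ell/J$. By (6),
$$\mathrm P(G_i)\le e^{-c'\ell}+Ce^{-(1-c)\ell/4}.$$
Summing over the $O(\ell)$ indices proves (b). ∎

### 3.2 The smallest excess risk

**Theorem 3.2.** Assume **A1–A3**. Every sequence of estimators satisfies
$$\liminf_n n^{2/3}\eta(\hat m)\ge C_* .$$
If also $\limsup_n n^{2/3}\eta_0(\hat m)\le\Gamma_0(\lambda)$ for some $\lambda\ge\lambda_*$, then $\liminf_n n^{2/3}\eta(\hat m)\ge\Gamma(\lambda)$.

**Remark.** The second statement gives the cost, on curved signals, of doing better on steps. In particular, $\eta_0=o(n^{-2/3})$ forces $n^{2/3}\eta\to\infty$.

**Proof.** Pass to a subsequence along which $n^{2/3}\eta$ tends to its lower limit $\eta_*$, which we may assume finite. Take $i=\lfloor n/2\rfloor$, with $Z$ and $Q$ as in the preceding proof.

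Let $\chi(y,Z)$ be the indicator that $\hat m(x_i)>0$ when $Y_i=y$. Let $S$ and $p$ now refer to the set $\{y:\chi(y,Z)\ne\mathbf 1(y>0)\}$. Define the following functions of $Z$:
$$a_z=\int\chi(y,Z)f_0(y-z)\,dy-q,\qquad b_z=\int\{1-\chi(y,Z)\}f_1(y+z)\,dy-q .$$
Then $a_0+b_0=2S$ and $|a_0-b_0|\le2p$. By (4),
$$\max(|a_0|,|b_0|)\le(1+\xi)A(2S/B)^{1/2}+C_\xi S. \tag{8}$$
Both $\mathrm E_Qa_0$ and $\mathrm E_Qb_0$ are at most $\eta_0$. Hence $s:=\mathrm E_QS\le\eta_0\le\eta$, and along a further subsequence $n^{2/3}s\to s_*<\infty$.

Fix $\beta>0$, and put $g=\beta n^{-1/3}$ and $z=Mg^2$. Add the bump $z\varphi\{(x-x_i)/g\}$ to the step with $t=x_i$, and subtract it from the step with $t=x_{i-1}$. For large $n$, both new signals lie in $\mathcal M$ and $z<D/2-w$. Let $L_+$ and $L_-$ be the densities of the resulting laws of $Z$ with respect to $Q$. Then
$$\eta\ge\mathrm E_Q[L_+a_z],\qquad \eta\ge\mathrm E_Q[L_-b_z]. \tag{9}$$

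We expand the two factors in turn. Since $f''$ is integrable, $a_z=a_0-z\int\chi f_0'+O(z^2)$. Moreover $-\int_0^\infty f_0'=A$, and the Cauchy–Schwarz inequality gives
$$\int|\chi-\mathbf 1(y>0)|\,|f_0'|\le(4Ip)^{1/2}.$$
The same argument applies to $b_z$. Thus, uniformly in $Z$,
$$a_z=a_0+Az+O(z\sqrt p+z^2),\qquad b_z=b_0+Az+O(z\sqrt p+z^2). \tag{10}$$

Let $u_j$, $j\ne i$, be the values of the bump at the design points. Then
$$|u|^2=\sum u_j^2\sim z^2ngV=O(n^{-2/3}).$$
By (2), under $Q$ we have $\log L_\pm=\pm X+O(|u|^2)$, where $X=\sum u_j\psi(\epsilon_j)$. The variable $X/|u|$ has variance $I$ and is sub-Gaussian uniformly in $n$. The inequality $|e^x-1-x|\le x^2e^{|x|}$ therefore gives $\|L_\pm-1\mp X\|_4=O(|u|^2)$, with norms taken under $Q$. Hence
$$\|L_\pm-1\|_2\sim z(IVng)^{1/2},\qquad \|L_\pm-1\|_4=O(n^{-1/3}). \tag{11}$$

As $0\le S\le1$, Hölder's inequality gives
$$\mathrm E_Q[|L_\pm-1|S]\le Cn^{-1/3}s^{3/4}=o(n^{-2/3}).$$
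Also $\mathrm E_Q[L_\pm\sqrt p]\le\|L_\pm\|_2(\mathrm E_Qp)^{1/2}\to0$ by (4). Average the two inequalities in (9) and insert (10). Bound $\mathrm E_Q[(L_+-1)a_0]$ and $\mathrm E_Q[(L_--1)b_0]$ using (8), (11) and the Cauchy–Schwarz inequality. The result is
$$\eta\ge s+Az-(1+\xi)Az\,(2IVngs/B)^{1/2}-o(n^{-2/3}).$$
Letting $n\to\infty$ and then $\xi\to0$, we obtain
$$\eta_*\ge s_*+AM\beta^2\{1-(2IV\beta s_*/B)^{1/2}\}\qquad\text{for every }\beta>0. \tag{12}$$

The number $s_*$ does not depend on $\beta$. It is positive, since otherwise (12) would give $\eta_*=\infty$. Choose $\beta$ so that $\Gamma_0(\beta)=s_*$. The square root in (12) then equals $4/5$, and so
$$\eta_*\ge\Gamma(\beta)\ge C_* .$$
Under the additional hypothesis, $s_*\le\Gamma_0(\lambda)$. Then $\beta\ge\lambda\ge\lambda_*$, and $\Gamma(\beta)\ge\Gamma(\lambda)$. ∎

### 3.3 Attainment

**Theorem 3.3.** Assume **A1–A3**. Fix $\lambda>0$ and let $1/n\le\alpha\to0$. The estimator $\hat m_{\lambda,\alpha}$ satisfies
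$$\eta\le(1+o(1))\{\alpha+\Gamma(\lambda)n^{-2/3}\},\qquad \eta_0\le(1+o(1))\{\alpha+\Gamma_0(\lambda)n^{-2/3}\}.$$
Uniformly in $m\in\mathcal M$ and $i$, it also satisfies
$$\mathrm P_m(\mathcal E_i)\le q\,\pi(k_i)+o(1).$$
The conclusions for $\lambda=\lambda_*$ remain true when Step 4 uses $\hat\lambda=\{4\hat\psi(|\tilde d|/2)/(5M\hat IV)\}^{1/3}$.

**Remark.** With $\alpha=n^{-2/3}/\log n$, both statements of Theorem 3.2 are attained. In particular,
$$\inf_{\hat m}\ \sup_{m\in\mathcal M}\ \max_i\ \mathrm P_m\{|\hat m(x_i)-m(x_i)|>w\}=q+(C_*+o(1))\,n^{-2/3}.$$
Changing $\ell$ by $o(\sqrt\ell)$ changes $\pi$ by $o(1)$ uniformly. The same estimator therefore attains the bound of Theorem 3.1(a) for estimators with $\eta=O(n^{-2/3})$. For $n^{-2/3}\ll\alpha\to0$, that bound is attained by $\hat m_{\lambda,\alpha/2}$.

**Proof.** Put $e_n=n^{-3/8}$, and write $\tilde O$ for bounds that hold up to a fixed power of $\log n$. All bounds are uniform in $m$ and $i$.

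*The kernel.* We claim that
$$\Big|\int K\zeta-\zeta(0)\Big|\le\frac15\qquad\text{whenever }\zeta'\text{ is 1-Lipschitz}. \tag{13}$$
This is the usual duality argument of optimal recovery. After changing $\zeta$ outside an interval containing the support of $K$, we may assume that it has compact support. For small $s>0$, put $\zeta_s=(1-s)\varphi+s\zeta$. Rescaling the extremal property of $\varphi$ gives $\int\zeta_s^2\ge V\zeta_s(0)^{5/2}$, with equality at $s=0$. Comparing right derivatives at zero yields
$$2\int\varphi\zeta-2V\ge\tfrac52V\{\zeta(0)-1\}.$$
This says $\int K\zeta\ge\zeta(0)-1/5$, and applying it also to $-\zeta$ proves (13). Taking $\zeta$ to be a large constant shows $\int K=1$. By definition, $\int K^2=16/(25V)$.

*Step 1.* All moments of the errors are finite. By the Marcinkiewicz–Zygmund and Markov inequalities, a sum $\sum c_j\epsilon_j$ with nonrandom weights exceeds $n^{1/50}(\sum c_j^2)^{1/2}$ in absolute value with probability smaller than any fixed power of $1/n$. We may therefore use this bound simultaneously for polynomially many sums.

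The contrast in Step 1, divided by $r$, has mean $d(1-|j-\tau|/r)_++O(r/n)$, and its noise is uniformly $o(1)$. Hence $|\hat\tau-\tau|<r$ with probability $1-O(n^{-2})$.

Consider a line fitted to $N$ consecutive points on one side of the jump, and evaluated on that side within $2N$ points of its window. It has bias $O(n^{-2/5})$ and weights of Euclidean norm $O(n^{-2/5})$. With probability $1-O(n^{-2})$, all such fits have error at most $e_n$.

At a cost of $O(n^{-2})$, it is thus enough to fix $i$ with $|i-\tau|<2r$ and bound the error probability of Steps 2–5. These steps do not involve $\hat\tau$.

*Steps 2 and 3.* Put $\theta=\mu(x_i)+d/2$. The regressors $1$, $(j-i)/N$ and $\mathrm{sgn}(j-i)$ have a normalized Gram matrix with a nonsingular limit. The same reasoning as above gives, with probability $1-O(n^{-2})$,
$$|\tilde\theta-\theta|+|\tilde d-d|+(N/n)|\tilde b-\mu'(x_i)|\le e_n,\qquad \max_j|\hat\epsilon_j-\epsilon_j|\le e_n. \tag{14}$$

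The function $\hat\psi$ is odd. Since $\hat f\ge\omega$, the supremum norms of $\hat\psi,\hat\psi',\hat\psi''$ are $\tilde O(1)$. Put $\bar I=\int\hat\psi'f=\int\hat\psi\psi f$. With probability $1-O(n^{-2})$,
$$\|\hat f-f-\omega\|_\infty+\|\hat f'-f'\|_\infty\le C\omega^2,\qquad \hat I-\bar I=\tilde O(e_n). \tag{15}$$
To see this, first replace $\hat\epsilon_j$ by $\epsilon_j$ in the relevant average, at a cost of $\tilde O(e_n)$. For the first bound, the smoothing bias is $O(\omega^2)$ because $f'$ and $f''$ are bounded. The random part is $\tilde O(e_n)$ by the Dvoretzky–Kiefer–Wolfowitz inequality and integration by parts. The second bound is Hoeffding's inequality, conditionally on the first $2N$ observations.

From (15) we obtain
$$\hat f=(f+\omega)\{1+O(\omega)\},\qquad \Big|\hat\psi-\frac{\psi f}{f+\omega}\Big|\le C\omega(1+|\psi|). \tag{16}$$
Thus $\hat\psi\to\psi$ locally uniformly and in $L^2(f)$. Consequently $\hat I$, $\bar I$ and $\int\hat\psi^2f$ tend to $I$, and $\hat\lambda\to\lambda_*$.

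From now on we condition on the data used in Steps 2 and 3, and assume (14) and (15). This also fixes $\hat\lambda$, so the argument covers the last assertion of the theorem. The variables $Y_i$, $\hat\theta$, $T_+$ and $T_-$ are conditionally independent, because they use disjoint sets of the remaining observations.

*Step 4.* Let $\nu(x)=\mu(x_i+x)-\mu(x_i)-\mu'(x_i)x$. Where $W_j\ne0$, we have $Y_j-\tilde m_j=\epsilon_j+\rho_j$ with
$$\rho_j=\theta-\tilde\theta+\nu(x_j-x_i)+\{\mu'(x_i)-\tilde b\}(x_j-x_i)+\tfrac12(d-\tilde d)\,\mathrm{sgn}(j-i)=O(e_n).$$
The last two terms cancel in $\sum W_j\rho_j$, since the weights are symmetric about $i$. As $K$ is Lipschitz and $r/(nh)=O(n^{-5/12})$,
$$\sum_jW_j\rho_j=\theta-\tilde\theta+\int K(u)\nu(hu)\,du+O(e_nn^{-5/12}).$$
By (13), the integral is at most $Mh^2/5$ in absolute value. It vanishes for steps.

Since $\hat\psi$ is odd and $f$ is even, $\mathrm E\hat\psi(\epsilon_j+\rho_j)=\bar I\rho_j+\tilde O(e_n^2)$. Also $\bar I/\hat I=1+\tilde O(e_n)$ and $e_n^2=n^{-3/4}$. For $\Delta=\hat\theta-\theta$ it follows that
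$$|\mathrm E\Delta|\le\frac{Mh^2}{5}+o(n^{-2/3}),\qquad \mathrm E\Delta^2=\frac{16+o(1)}{25IVnh},\qquad \mathrm E|\Delta|^3=\tilde O(n^{-1}). \tag{17}$$
Here we used $\sum W_j^2\sim(nh)^{-1}\int K^2$, $\mathrm{Var}\,\hat\psi(\epsilon_j+\rho_j)\to I$, and $\|\hat\psi\|_\infty=\tilde O(1)$. For steps, the term $Mh^2/5$ is absent.

Given $\Delta$, the default choice is wrong with probability
$$F(-D/2\pm\Delta)=q\pm A\Delta+\tfrac12B\Delta^2+O(|\Delta|^3), \tag{18}$$
where the sign depends on whether $x_i$ lies on the upper or the lower branch. By (17),
$$\mathrm P(\text{default choice wrong})\le q+\{\Gamma(\lambda)+o(1)\}n^{-2/3}. \tag{19}$$
For steps, $\Gamma$ may be replaced by $\Gamma_0$.

*Step 5.* Suppose $i\le\tau$. The level $\tilde a_-$ is then within $w$ of $m(x_i)$, so
$$\mathrm P(\mathcal E_i)\le\mathrm P(T_->\ell)+\mathrm P(T_+\le\ell)\,\mathrm P(\text{default choice wrong}). \tag{20}$$
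For $i>\tau$, the same bound and the argument below hold with $T_+$ and $T_-$ interchanged and $d$ replaced by $-d$.

Put $R_j=\{f(\epsilon_j-d)+\omega\}/\{f(\epsilon_j)+\omega\}$. By (14), (16) and $\|\hat\psi\|_\infty=\tilde O(1)$, the partial sums in $T_-$ differ uniformly by $o(1)$ from $\sum_{l\le k}\log R_{i-l}$. Further,
$$\mathrm ER_j\le1+\int\frac{\omega f}{f+\omega}\le1+\sqrt\omega\int\sqrt f,$$
and the last integral is finite by **A1**. Since $\sqrt\omega\log^2n\to0$, the maximal inequality for the nonnegative martingale $\prod_{l\le k}(R_{i-l}/\mathrm ER_{i-l})$ gives
$$\mathrm P(T_->\ell)\le(1+o(1))\alpha. \tag{21}$$
Together, (19)–(21) prove the bounds on $\eta$ and $\eta_0$.

Finally, put $k=\min(k_i,\lfloor\log^2n\rfloor)$. The observations $Y_{i+1},\dots,Y_{i+k}$ lie to the left of the jump. Hence
$$T_+\ge-\sum_{l\le k}\log R_{i+l}-o(1)\ge\Lambda_k-\sum_{l\le k}\log\Big\{1+\frac{\omega}{f(\epsilon_{i+l}-d)}\Big\}-o(1).$$
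By (2) and the Cauchy–Schwarz inequality,
$$\mathrm Ef(\epsilon-d)^{-1/4}\le C\Big(\int\sqrt f\Big)^{1/2}\big(\mathrm Ee^{-d\psi(\epsilon)/2}\big)^{1/2}<\infty .$$
Since $\log(1+x)\le4x^{1/4}$, the subtracted sum has expectation $O(\omega^{1/4}\log^2n)=o(1)$. Therefore, by (3),
$$\mathrm P(T_+\le\ell)\le\mathrm P(\Lambda_k\le\ell+1)+o(1)=\pi(k_i)+o(1).$$
The truncation of $k_i$ does not matter, because $\ell\le\log n$ implies $\pi(\lfloor\log^2n\rfloor)\to0$. Inserting this bound in (20) finishes the proof. ∎

## 4 Gaussian noise

For $N(0,\sigma^2)$ errors, $q=\Phi\{-D/(2\sigma)\}$, $J=D^2/(2\sigma^2)$ and $v=D/\sigma$. Formula (1) becomes
$$\lambda_*=\Big(\frac{2D}{5MV}\Big)^{1/3}\approx0.640\,(D/M)^{1/3},\qquad C_*\approx0.246\,f(D/2)\,M^{1/3}D^{2/3}.$$
The optimal bandwidth does not depend on the noise level.

An estimator with excess risk $O(n^{-2/3})$ follows the closest-level rule at about $4\sigma^2\log n/(3D^2)$ points, or more, on each side of a step. For $n=10^4$ this expression is about 12 when $D=\sigma$ and about 3 when $D=2\sigma$. Since the number of points in a bandwidth is a power of $n$, almost all of the jump regions of Rue et al. can be cleared of inconsistency while keeping the minimax risk to second order.

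## 5 Discussion and concluding remarks

The error level $q$ associated with the M-smoother is the best possible in the worst case. What can be improved is the length of the zone on which it is incurred. Theorems 3.1 and 3.3 give the exact asymptotic trade-off between that length and the worst-case risk.

The exponent $2/3$ is explained by (18). A bias in the estimated midpoint helps on one side of the jump and hurts on the other, so it enters the maximum risk linearly. The relevant balance is therefore between $h^2$ and $(nh)^{-1}$. The restriction $w<D/2$ matters here, since it forces the estimator to choose between the two levels.

The zone of inconsistency also arises under squared error. Let $m^*=\frac D2(f_1-f_0)/(f_1+f_0)$ be the posterior mean for two equally likely levels, and let $r^*$ be its Bayes risk. For the two steps used in (5), the average mean squared error equals
$$r^*+\mathrm E_Q\int\{\hat m(x_i)-m^*(y)\}^2\bar f(y)\,dy .$$
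Suppose the maximum pointwise mean squared error on $\mathcal M_0$ is at most $r^*+\alpha$, with $1/n\le\alpha\to0$. The change of measure in (6) then gives $\hat m(x_i)=m^*(Y_i)+o_p(1)$ under the step of Theorem 3.1, whenever $k_i\le c\ell/J$ with fixed $c<1$. We have not determined the second-order minimax risk for this loss.

The results are asymptotic, and the tuning constants in Steps 1–3 were chosen to simplify the proof. Practical calibration, signals with many short pieces, and edges in two-dimensional images are not treated here.
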